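# How Fast Is Cover's Algorithm under CRRA Utility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Started from the uniform portfolio on $m$ assets, Cover's multiplicative update comes within $(\log m)/t$ of the optimal logarithmic growth rate in $t$ steps. We ask what becomes of this guarantee under Constant Relative Risk Aversion (CRRA) $\rho$. Over finite-state markets, we determine the best coefficient of $\log m$ for every $\rho>0$ and $t\ge1$. It is $1/(t+1)$ for $\rho\le1$, it is $\rho(\rho+1)\cdots(\rho+t-1)/(t+1)!$ for $1\le\rho\le2$, and it is infinite for $\rho>2$. Damping does not remove the slowdown. For every constant step size in $(0,1]$, the worst-case number of steps needed for a fixed accuracy is $(\log m)^{1/(2-\rho)+o(1)}$ when $1<\rho<2$. It exceeds every power of $\log m$ when $\rho\ge2$. Restarting from averaged portfolios brings the count down to $O(\log m\log\log m)$ for every fixed $\rho>1$.

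## I. Introduction

An investor who divides unit wealth among $m$ assets according to a portfolio $\mathbf b$ receives $W=\langle\mathbf b,\mathbf X\rangle$, where $\mathbf X$ is the random payoff vector. Yang and Gastpar [1] show that maximizing the expected CRRA utility of $W$ is a Rényi projection whose order is the risk aversion $\rho$. Their experiments include the iteration

$$b_i\leftarrow b_i\,\frac{\mathbb E[X_iW^{-\rho}]}{\mathbb E[W^{1-\rho}]},\tag{1}$$

which is Cover's algorithm [2] at $\rho=1$. For $\rho\neq1$ they use it as a baseline and do not analyze it. Cover's algorithm has a convergence guarantee that involves neither the probabilities nor the payoffs. We ask whether (1) has such a guarantee, and how it depends on risk aversion.

The closest results concern logarithmic utility. Convergence is due to Cover [2] and to Csiszár and Tusnády [3]. Chu and Li [4] recently gave a mirror-descent framework for multiplicative methods. It recovers the bound $(\log m)/t$, which they trace to Iusem and to Aubin-Frankowski et al. Zhao [5] obtains this order for averaged iterates when the partial derivatives of a log-homogeneous objective are log-convex. That property holds here for $\rho\le1$, but it can fail for $\rho>1$.

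Iteration (1) and its damped versions are also instances of the multiplicative algorithm for optimal design [6], with diagonal information matrices. There $\rho=2$ corresponds to A-optimality. Yu [7] proves monotonicity for criteria corresponding to $1\le\rho\le2$, and convergence under further conditions. We know of no earlier market-independent rate for $\rho>1$.

Theorem 1 gives the exact worst-case coefficient of $\log m$ for (1). It decays like $t^{\rho-2}$ for $1<\rho<2$, so the guarantee $O((\log m)/t)$ holds precisely when $\rho\le1$. Theorem 2 extends the upper bound to damped steps for $1<\rho\le2$. Theorem 3 shows that, for every constant step size in $(0,1]$, polylogarithmic complexity ends exactly at $\rho=2$. Proposition 1 gives a restarted method that avoids the slowdown.

Averaging gradients geometrically is an idea from [5] and [8]. The new step in the upper bound is a Hölder inequality that links the averages over nested time windows. Its equality case suggests the hard markets.

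## II. Problem Formulation

### A. Notation

Logarithms are natural, and $\Delta^{m-1}$ is the portfolio simplex, with $m\ge2$. A *market* is a finitely supported law $p$ of $\mathbf X\in\mathbb R_+^m\setminus\{\mathbf 0\}$, and $\mathbb E$ is expectation under $p$. For $\rho>1$ we put $\kappa:=1-1/\rho$.

### B. Preliminaries

**Definition 1 (Certainty-Equivalent Growth Rate [1]).** For $W=\langle\mathbf b,\mathbf X\rangle$, let

$$G(\mathbf b):=\frac1{1-\rho}\log\mathbb E[W^{1-\rho}],$$

with $G(\mathbf b):=\mathbb E[\log W]$ at $\rho=1$. Its maximum over $\Delta^{m-1}$ is $G^\star$, attained at a strictly positive wealth $W^\star$. The *gap* of $\mathbf b$ is $R(\mathbf b):=G^\star-G(\mathbf b)$.

By [1, Thm. 1], $R(\mathbf b)$ is also the excess Rényi divergence of $\mathbf b$ in the projection problem.

**Definition 2 (Cover's Update with Step Size $\eta$).** Let $0<\eta\le1$. Unless stated otherwise, $\mathbf b_0$ is uniform. Write $W_t,G_t,R_t$ for the wealth, growth rate and gap of $\mathbf b_t$, and set

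$$Y_t:=W_t^{-\rho}e^{(\rho-1)G_t},\qquad g_{t,i}:=\mathbb E[Y_tX_i],\qquad b_{t+1,i}:=\frac{b_{t,i}\,g_{t,i}^{\eta}}{Z_t},$$

where $Z_t$ normalizes the weights.

The choice $\eta=1$ is (1). Every $W_t$ is positive. Since $\sum_ib_{t,i}g_{t,i}=\mathbb E[Y_tW_t]=1$, Jensen's inequality gives $Z_t\le1$. We write $r_t$ for the law with density $Y_tW_t$ relative to $p$.

**Example 1.** Take two equally likely states with payoff vectors $(e^A,0)$ and $(0,1)$, and let $\rho>1$. Then $z_t:=\log(b_{t,1}/b_{t,2})$ equals

$$z_t=\kappa A\big((1-\eta\rho)^t-1\big).\tag{2}$$

Here the only difficulty is overshooting, and $\eta=1/\rho$ reaches the optimum in one step.

**Lemma 1 (Dual Value).** For $\rho>1$ and a positive random variable $Y$, let $\Psi(Y):=G^\star+\kappa^{-1}\log\mathbb E[Y^\kappa]$. Then

$$\Psi(Y_t)=R_t,\qquad \Psi(Y)\le\log\mathbb E[YW^\star].$$

*Proof.* The equality follows by substitution. The inequality is Hölder's:
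$\mathbb E[Y^\kappa]\le\mathbb E[YW^\star]^\kappa\,\mathbb E[(W^\star)^{1-\rho}]^{1/\rho}$. ∎

**Lemma 2 (Window Averages).** Let $\rho>0$ and fix $t$. For $0\le s\le t$, put

$$n_s:=1+\eta(t-s),\qquad \bar Y_s:=\Big(Y_t\prod_{u=s}^{t-1}Y_u^{\eta}\Big)^{1/n_s}.$$

Then $\mathbb E[\bar Y_sW_s]\le1$ and $\mathbb E[\bar Y_0W^\star]\le m^{1/n_0}$.

*Proof.* By Hölder's inequality and the update rule,

$$\sum_ib_{s,i}\,\mathbb E[\bar Y_sX_i]^{n_s}\le\sum_ib_{s,i}\,g_{t,i}\prod_{u=s}^{t-1}g_{u,i}^\eta=\prod_{u=s}^{t-1}Z_u\le1.$$

As $n_s\ge1$, Jensen's inequality gives the first claim. At $s=0$ the display gives $\mathbb E[\bar Y_0X_i]\le m^{1/n_0}$ for each $i$, which gives the second. ∎

**Lemma 3 (Comparison Recursion).** Let $1<\rho\le2$, and for $k\ge1$ put

$$\theta_k:=\frac{(\rho-1)\eta}{1+(k-1)\eta}\in(0,1].$$

Define $d_{s,t}$ for $0\le s\le t$, and $h_t:=d_{t,t}$, by

$$d_{0,t}=\frac1{1+\eta t},\qquad d_{s+1,t}=(1-\theta_{t-s})\,d_{s,t}+\theta_{t-s}\,h_s.\tag{3}$$

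Then $R_t\le h_t\log m$ in every market.

*Proof.* Fix $s<t$ and let $\theta:=\theta_{t-s}=(\rho-1)\eta/n_{s+1}$. We have $\bar Y_s^{n_s}=Y_s^\eta\,\bar Y_{s+1}^{n_{s+1}}$ and $Y_s^{-1/\rho}=e^{-\kappa G_s}W_s$. Eliminating $Y_s$ yields the pointwise identity

$$\bar Y_{s+1}^{\kappa}=\big(e^{-\kappa G_s}\,\bar Y_sW_s\big)^{\theta}\big(\bar Y_s^{\kappa}\big)^{1-\theta}.$$

Take expectations, and apply Hölder's inequality and Lemma 2. This gives

$$\Psi(\bar Y_{s+1})\le(1-\theta)\Psi(\bar Y_s)+\theta R_s.$$

By Lemmas 1 and 2, $\Psi(\bar Y_0)\le d_{0,t}\log m$. Suppose inductively that $R_s\le h_s\log m$ for all $s<t$. Then $\Psi(\bar Y_s)\le d_{s,t}\log m$ for all $s\le t$. Finally, $\Psi(\bar Y_t)=R_t$. ∎

## III. Main Results

We begin with the undamped update.

**Theorem 1 (Exact Worst Case).** Let $\eta=1$ and $t\ge1$. Over all $m\ge2$ and all markets with $m$ assets,

$$\sup\frac{R_t}{\log m}=\begin{cases}\dfrac1{t+1},&0<\rho\le1,\\[2mm]\dfrac{\rho(\rho+1)\cdots(\rho+t-1)}{(t+1)!},&1<\rho\le2,\\[2mm]\infty,&\rho>2.\end{cases}$$

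**Remark 1 (Interpretation of the coefficient).** The middle expression is asymptotic to $t^{\rho-2}/\Gamma(\rho)$. On $[1,2]$, the Rényi order and the convergence exponent therefore sum to two.

**Remark 2 (Source of the slowdown).** When $\rho>1$, the gradient is dominated by the poorest state. A good hedge for some other state is neglected while that state is well supplied. If the supply later disappears, the hedge needs a long time to recover its weight. The hard markets repeat this in one state after another.

*Proof of Theorem 1.* **Case $1<\rho\le2$.** Let $c_s:=\rho(\rho+1)\cdots(\rho+s-1)/s!$, with $c_0=1$. The solution of (3) is

$$d_{s,t}=\frac{c_s}{t+1},\qquad h_t=\frac{c_t}{t+1},\tag{4}$$

because

$$\frac{\rho-1}{t-s}\Big(\frac{c_s}{s+1}-\frac{c_s}{t+1}\Big)=\frac{(\rho-1)c_s}{(s+1)(t+1)}=\frac{c_{s+1}-c_s}{t+1}.$$

Lemma 3 gives the upper bound. Appendix A constructs markets that approach it.

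**Case $\rho\le1$.** Here the usual argument for logarithmic utility carries over. Two applications of Jensen's inequality give

$$G_{s+1}-G_s\ge\mathbb E_{r_s}\log\frac{W_{s+1}}{W_s}\ge\sum_ib_{s,i}g_{s,i}\log g_{s,i}\ge0.$$

Let $Y^\star:=(W^\star)^{-\rho}e^{(\rho-1)G^\star}$, and let $r^\star$ have density $Y^\star W^\star$. Jensen's inequality gives $\mathbb E_{r^\star}\log(W^\star/W_s)\ge R_s$. Hence

$$\mathbb E_{r^\star}\log\frac{Y_s}{Y^\star}=\rho\,\mathbb E_{r^\star}\log\frac{W^\star}{W_s}+(1-\rho)R_s\ge R_s\ge R_t\qquad(s\le t).$$

Averaging over $s$ and using Lemma 2,

$$R_t\le\log\mathbb E_{r^\star}\frac{\bar Y_0}{Y^\star}=\log\mathbb E[\bar Y_0W^\star]\le\frac{\log m}{t+1}.$$

For sharpness, take a single state in which one asset pays $m^{1/(t+1)}$ and the others pay $1$. Then $W_t\le2$, so $R_t\ge(\log m)/(t+1)-\log2$.

**Case $\rho>2$.** In Example 1 with $A>0$, we have $G^\star\ge-\log2$ and

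$$G_t\le\min\{z_t+A,\,-z_t\}+\frac{\log2}{\rho-1}.$$

By (2), $-z_t=-\kappa A((\rho-1)^t-1)$ for even $t$, and $z_t+A=-A((\rho-1)^{t+1}-1)/\rho$ for odd $t$. Hence $R_t\to\infty$ as $A\to\infty$. ∎

The same recursion controls damped steps.

**Theorem 2 (Damped Steps).** Let $1<\rho\le2$ and $0<\eta\le1$. Put $Q_k:=\prod_{i=1}^k(1-\theta_i)$, with $Q_0=1$. In every market,

$$R_t\le\frac{\log m}{(\rho-1)\eta\sum_{k=0}^tQ_k}.$$

In particular, $R_t=O(t^{\rho-2}\log m)$ for $\rho<2$. For $\rho=2$ and $\eta<1$, we have $R_t=O(\log m/\log t)$. The constants depend only on $\rho$ and $\eta$.

*Proof.* We first show by induction on $s$ that $d_{s,t}$ is nonincreasing in $t$. This is clear for $s=0$. By (3),

$$h_s-d_{s+1,t}=(1-\theta_{t-s})(h_s-d_{s,t}).$$

Both factors on the right are nonnegative and nondecreasing in $t$, which completes the induction. Taking $t=s+1$ also gives $h_{s+1}\le h_s$.

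Unrolling (3) gives

$$h_t=\frac{Q_t}{1+\eta t}+\sum_{k=1}^t(Q_{k-1}-Q_k)h_{t-k}.$$

The first term equals $(Q_t-Q_{t+1})/((\rho-1)\eta)$. Summing over time, we obtain

$$h_t\sum_{k=0}^tQ_k\le\sum_{k=0}^tQ_kh_{t-k}=\frac{1-Q_{t+1}}{(\rho-1)\eta}.$$

Now apply Lemma 3. The rates follow because $Q_k\asymp k^{1-\rho}$ whenever $(\rho-1)\eta<1$. ∎

Example 1 might suggest that a suitable step size restores the classical rate. The next theorem rules this out, even at fixed accuracy. Let $T(m,\varepsilon)$ be the supremum, over markets with $m$ assets, of the first time $t$ at which $R_t\le\varepsilon$.

**Theorem 3 (Complexity at Fixed Accuracy).** Fix $0<\eta\le1$ and $\varepsilon>0$. Then

$$\lim_{m\to\infty}\frac{\log T(m,\varepsilon)}{\log\log m}=\begin{cases}\dfrac1{2-\rho},&1<\rho<2,\\[2mm]\infty,&\rho\ge2.\end{cases}$$

*Proof.* The upper bound for $\rho<2$ is Theorem 2. For the lower bound, fix $\max\{0,2-\rho\}<\beta<1$ and $0<\nu<1/4$. For every large $m$, Appendix B gives a market in which $R_t\ge\frac13(\log m)^\nu$ for all $t\le(\log m)^{(1-3\nu)/\beta}$. Let $\nu\downarrow0$ and $\beta\downarrow\max\{0,2-\rho\}$. ∎

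Remark 2 suggests that occasionally restoring earlier holdings should help.

**Proposition 1 (Restarting).** Let $\rho>1$ and $0<\varepsilon\le1$, and set

$$\eta=\frac1\rho,\qquad\delta=\frac{\varepsilon}{8\rho},\qquad n=\Big\lceil\frac{4\rho}\varepsilon\log\frac m\delta\Big\rceil.$$

In each round, compute $\mathbf b_0,\dots,\mathbf b_{n-1}$ and their arithmetic mean $\bar{\mathbf b}$. Begin the next round at $(1-\delta)\bar{\mathbf b}+\delta\mathbf 1/m$. From a uniform start, the gap is at most $\varepsilon$ after $\lceil\rho\log(2\varepsilon^{-1}\log m)\rceil$ rounds.

*Proof.* By convexity of $x^{1-\rho}$,

$$\mathbb E_{r_t}\Big(\frac{W_{t+1}}{W_t}\Big)^{1-\rho}\le Z_t^{\rho-1}\sum_ib_{t,i}g_{t,i}^{1/\rho}=Z_t^\rho\le1.$$

So $G_t$ is nondecreasing within a round. Let $\bar Y:=\prod_{t<n}Y_t^{1/n}$. We have $b_{0,i}\prod_{t<n}g_{t,i}^{1/\rho}\le1$ and $b_{0,i}\ge\delta/m$. Hölder's inequality and Lemma 1 then give $\Psi(\bar Y)\le(\rho/n)\log(m/\delta)$.

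The arithmetic–geometric mean inequality gives $\bar Y\ge\langle\bar{\mathbf b},\mathbf X\rangle^{-\rho}e^{(\rho-1)G_0}$. Thus $\Psi(\bar Y)\ge\rho R(\bar{\mathbf b})-(\rho-1)R_0$, and

$$R(\bar{\mathbf b})\le\kappa R_0+\frac{\varepsilon}{4\rho}.$$

Mixing with the uniform portfolio costs at most $-\log(1-\delta)\le\varepsilon/(4\rho)$. The initial gap is at most $\log m$, so after $K$ rounds the gap is at most $e^{-K/\rho}\log m+\varepsilon/2$. ∎

## IV. Numerical Illustration

The table evaluates the coefficient of $\log m$ in Theorem 1. The entries come from the formula and are not simulations.

| $t$ | $\rho\le1$ | $\rho=1.25$ | $\rho=1.5$ | $\rho=1.75$ | $\rho=2$ |
|---|---|---|---|---|---|
| 1 | 0.5 | 0.625 | 0.75 | 0.875 | 1 |
| 10 | 0.091 | 0.18 | 0.34 | 0.59 | 1 |
| 100 | 0.0099 | 0.035 | 0.11 | 0.34 | 1 |
| 1000 | 0.0010 | 0.0062 | 0.036 | 0.19 | 1 |

The experiments in [1] use $\rho\in\{0.5,1,1.5\}$. Reducing the coefficient to $0.01$ takes $99$ steps at the first two values and about $12{,}700$ at the third.

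## V. Discussion

Risk aversion has two distinct thresholds for Cover's update. The classical rate ends at $\rho=1$, and polylogarithmic complexity ends at $\rho=2$.

The markets of Appendix B have only $O(\log\log m)$ states and distinct assets. Duplicated assets serve to give the useful hedges an initial weight of $1/m$. The same behavior therefore occurs in a small market started close to the boundary of the simplex.

The lower bounds have a limited scope. They use widely spread payoffs, and they concern the iterates at a constant step size. They do not apply to averaged iterates or to the line-search methods of [1]. They also do not describe a fixed market as $t\to\infty$.

Two questions remain open. We have not determined the growth of $T(m,\varepsilon)$ for damped steps when $\rho\ge2$. For $1<\rho<2$, our results do not exclude a bound of the form $(\log m)^C/t$, although they force $C\ge1/(2-\rho)$.

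## Appendix A: Sharpness in Theorem 1

Let $1<\rho\le2$ and $\eta=1$, and fix $t$. By (4), $d_{u,j}$ increases in $u$ and decreases in $j$. For $u\le j$ put $y_{u,j}:=\rho d_{u,j}-(\rho-1)h_u$. Then $y_{u,u}=h_u$, and (3) reads

$$(j-u)\,d_{u+1,j}=(j-u+1)\,d_{u,j}-y_{u,j},\tag{5}$$

where the left side is zero for $u=j$.

Take equally likely states $0,\dots,t$ and a large integer $N$. The market has the following assets, with unlisted payoffs equal to zero.

- For $0\le s\le j\le t$, there are $N$ copies of a *temporary hedge* $A_{s,j}$. It pays $N^{-d_{s,j}}$ in state $j$ and $N^{-h_l}$ in each state $l<s$.
- For $0\le j\le t$, there is one *permanent hedge* $B_j$. It pays $1$ in state $j$ and $N^{-h_l}$ in each state $l>j$.

Copies of an asset evolve identically, so we merge them. Every sum in the update then has a number of terms independent of $N$. By induction on time, the base-$N$ logarithms of weights and wealths converge as $N\to\infty$. Write the payoffs as $N^{a_{ij}}$. The limits $x_i\le0$ and $w_j$ obey

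$$w_j=\max_i(x_i+a_{ij}),\qquad x_i^+=x_i+\max_j(a_{ij}+y_j),$$

where $y_j:=-\rho w_j+(\rho-1)\min_lw_l$.

We claim that at time $u\le t$,

$$x(A_{s,j})=\begin{cases}0,&u\le s,\\-(j-u+1)(d_{u,j}-d_{s,j}),&s\le u\le j,\end{cases}\qquad x(B_j)=\begin{cases}-(j-u+1)d_{u,j},&u\le j,\\0,&u>j.\end{cases}$$

This holds at $u=0$. Assume it holds at time $u$.

*Wealths.* For $j<u$, asset $B_j$ gives $w_j=0$, the largest possible value. For $j\ge u$, asset $A_{u,j}$ contributes $-d_{u,j}$. No other hedge for state $j$ contributes more, because $d_{s,j}$ increases in $s$ and $j-u+1\ge1$. The remaining assets contribute at most $-h_j\le-d_{u,j}$.

Hence $w_j=-d_{u,j}$ for $j\ge u$, and $\min_jw_j=-h_u$. It follows that $y_j=y_{u,j}$ for $j\ge u$, and $y_j=-(\rho-1)h_u$ for $j<u$.

*Weights.* There are three cases.

1. Each $A_{s,j}$ with $s>u$ and each $B_j$ with $j<u$ has $x=0$. State $u$ offers it the increment $-h_u+y_{u,u}=0$. Since $x^+\le0$, it stays at $0$.
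2. For $A_{s,j}$ with $s\le u\le j$, state $j$ offers $y_{u,j}-d_{s,j}\ge-(\rho-1)h_u$. Each state $l<s$ offers less.
3. For $B_j$ with $j\ge u$, state $j$ offers $y_{u,j}$. Each state $l>j$ offers less, since $y_{u,l}\le y_{u,j}$.

In the last two cases, (5) gives the claimed value at time $u+1$. This proves the claim.

Consequently $G_t/\log N\to-h_t$. Equal weights on the $B_j$ give $G^\star\ge-\log(t+1)$, and $\log m/\log N\to1$. Together with Lemma 3, this shows $R_t/\log m\to h_t$. ∎

## Appendix B: Lower Bound in Theorem 3

We stretch each step of Appendix A into a long stage. Fix $\rho>1$, $\eta$, $\beta$ and $\nu$ as in the proof of Theorem 3. All implied constants may depend on these parameters.

### A. A Wealth Profile

**Lemma 4.** There exist $0<x_0<x_1<1$, a constant $c>0$, and a continuous nondecreasing function $\phi:[0,\infty)\to[0,1]$ with the following properties. The function $\phi$ is constant on $[0,x_0]$ and equals $1$ on $[x_1,\infty)$. The increasing function $\chi(z):=\rho\phi(z)-(\rho-1)z^{-\beta}$ satisfies

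$$\int_0^1\chi(z)\,dz\le-4c,\qquad\int_x^1\max\{\chi(z)-\phi(x),\,-x^{-\beta}\}\,dz\le-4c\quad(x_0\le x\le x_1).\tag{6}$$

*Proof.* For $x\le x_1$ let

$$\psi(x):=(\rho-1)(1-x)^{\rho-1}\int_x^{x_1}\frac{z^{-\beta}-1}{(1-z)^\rho}\,dz.$$

The function $\phi=1-\psi$ solves

$$(1-x)\phi'=(\rho-1)(x^{-\beta}-\phi)>0.$$

Follow it leftward from $x_1$ until it reaches a level $\phi_0$, chosen below, at a point $x_0$. Extend it by constants outside $[x_0,x_1]$.

By the differential equation, $H(x):=\int_x^1(\chi(z)-\phi(x))\,dz$ is constant on $[x_0,x_1]$. Its value is

$$H(x_1)=(\rho-1)\int_{x_1}^1(1-z^{-\beta})\,dz<0.$$

For $z\ge x$ we have $\chi(z)-\phi(x)\ge(\rho-1)(\phi(x)-x^{-\beta})$. So the second integral in (6) equals $H(x)$, provided that

$$(\rho-1)\phi_0\ge(\rho-2)x_0^{-\beta}.\tag{7}$$

*Case $\rho<2$.* Take $\phi_0=0$, so that (7) holds. The antiderivative $(z^{\rho-1}-1)(1-z)^{1-\rho}$ shows that

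$$(\rho-1)\int_0^1\frac{z^{\rho-2}-1}{(1-z)^\rho}\,dz=1.$$

Since $\beta>2-\rho$, we get $\psi(0)>1$ for $x_1$ near $1$. Hence $x_0>0$ exists. Also $\int_0^1\chi=\int_0^{x_0}\chi+H(x_0)<0$.

*Case $\rho\ge2$.* Take $(\rho-2)/(\rho-1)<\phi_0<\kappa$. As $x_1\to1$, we have $\psi(x)\to\infty$ for each fixed $x<1$. Hence $x_0$ exists and tends to $1$, and (7) eventually holds. Moreover $\int_0^1\chi\to\rho\phi_0-(\rho-1)/(1-\beta)<0$. ∎

Decrease $c$ so that $c\le\min\{\eta/4,1/(2\rho)\}$. Fix $\lambda>1$ so close to $1$ that

$$\lambda x_1\le1,\qquad\sup_x\big(\phi(\lambda x)-\phi(x)\big)\le\frac{\eta c}4,\qquad\lambda\max\Big\{1-\frac\eta2,\kappa\Big\}<1-c.\tag{8}$$

We also require that (6) hold with right sides $-3c$ when $\chi(z)$ is replaced by $\chi(\min\{\lambda z,1\})$ and $x$ ranges over $[x_0/\lambda,x_1]$. This is possible by continuity and the integrability of $\chi$.

### B. The Market

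Let $N:=\lceil m/2\rceil$, $L:=\log N$ and $\delta:=\lfloor Ne^{-\log^2L}\rfloor/N$. In this appendix, set

$$\tau_u:=\lceil L^\nu\lambda^u\rceil,\qquad h_u:=L^{1-2\nu}\lambda^{-\beta u},\qquad d_{u,j}:=h_j\,\phi(\lambda^{u-j}).$$

Let $S$ be the last index with $h_S\ge L^\nu$. Then $S=O(\log L)$ and $\tau_S\asymp L^{\nu+(1-3\nu)/\beta}$.

*Stage* $u$ consists of the times $\tau_{u-1}<t\le\tau_u$, where $\tau_{-1}:=-1$. Every stage has length $\Omega(L^\nu)$. Let $u(t)$ be the stage of $t$, with $u(-1):=0$, and put

$$D_j(t):=d_{u(t-1),j},\qquad y_j(t):=\rho D_j(t)-(\rho-1)h_{u(t)}.$$

Both are nondecreasing in $t$ and nonincreasing in $j$. During stage $u$, we have $D_u(t)=y_u(t)=h_u$ by (8).

The states $0,\dots,S$ are equally likely. Call $e^{-h_l}$ the *floor* in state $l$. The market has the following assets, with unlisted payoffs equal to zero.

- There are $N$ copies of a *base asset*, which pays the floor in every state.
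- For each $0\le s<j\le S$ with $d_{s,j}<d_{s+1,j}$, there are $\delta N$ copies of $A_{s,j}$. It pays $\delta^{-1}e^{-d_{s,j}}$ in state $j$ and the floor in states $l\le s$.
- For each $j$ there is one asset $B_j$. It pays $e^{a_j}$ in state $j$ and the floor in states $l>j$. The number $a_j$ is chosen below.

For large $m$ these are fewer than $m$ assets. We add assets with zero payoff to reach $m$, and ignore them from now on.

If $A_{s,j}$ exists, then $x_0/\lambda<\lambda^{s-j}<x_1$. Hence $j-s=O(1)$ and $h_s=O(h_j)$. For fixed $j$, distinct values of $d_{s,j}$ differ by $\Omega(h_j)$.

In stage $u\le j$ we have $y_j(t)\le h_j\chi(\lambda^{u-j})$. For $u\ge1$, the stage has length $\tau_j(\lambda^{u-j}-\lambda^{u-1-j})+O(1)$. Comparing with the integrals in (6) gives

$$\sum_{t<\tau_j}y_j(t)\le-2c\tau_jh_j+O(L^{1-\nu}),\tag{9}$$

$$\sum_{\tau_s<t\le\tau_j}f_{s,j}(t)\le-2c\tau_jh_j,\qquad f_{s,j}(t):=\max\{y_j(t)-d_{s,j},\,-h_s\},\tag{10}$$

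where (10) is for those pairs for which $A_{s,j}$ exists. The rounding errors are $O(h_0)=o(\tau_jh_j)$. In (9), stage $0$ and the omitted part of the integral are both $O(\tau_0h_0)=O(L^{1-\nu})$.

Define

$$\sigma_j(t):=a_j-L+\eta\sum_{t'<t}\big(a_j+y_j(t')\big),$$

and choose $a_j$ so that $\sigma_j(\tau_j)=-(1+\eta/2)h_j$. By (9) and the bound $|y_j|\le\rho h_0$, we have $ch_j\le a_j=O(L^{1-\nu})$. Since $\sigma_j$ is convex in $t$,

$$\sigma_j(t)\le-\Big(1+\frac\eta2\Big)h_j\quad(t\le\tau_j),\qquad\sigma_j(\tau_j+1)=\eta a_j-\Big(1-\frac\eta2\Big)h_j.\tag{11}$$

### C. The Trajectory

Merge copies, and divide all weights by the weight of the base asset. Call the results $v_i$. Initially they equal $1$ for the base asset, $\delta$ for each $A_{s,j}$, and $e^{-L}$ for each $B_j$. Asset $i$ *supplies* $v_iX_{ij}$ to state $j$. The update becomes

$$v_i^+=v_i\Big(\sum_jX_{ij}\pi_j\Big)^\eta,\qquad\pi_j:=\frac{V_j^{-\rho}}{\sum_le^{-h_l}V_l^{-\rho}},\qquad V_j:=\sum_iv_iX_{ij}.$$

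Write $A\simeq B$ if $A/B=1+O(L^{-K})$ for every $K$, uniformly in all indices. A product of $\tau_S$ such ratios is again $\simeq1$. We prove the following by induction on $t\le\tau_S$.

**(a)** If $t\le\tau_s+1$, the weight of $A_{s,j}$ lies in $[\delta/2,2\delta]$.

**(b)** If $t>\tau_s+1$, then $A_{s,j}$ has weight at most $\delta$ and supplies at most $e^{-D_j(t)-\eta ch_j/4}$ to state $j$.

**(c)** The weight of $B_j$ is at most $\delta$. Its supply to state $j$ is within a factor of two of $e^{\sigma_j(t)}$ if $t\le\tau_j+1$. The supply is at least $e^{-(1-c)h_{u(t)}}$ if $t>\tau_j$.

These hold at time $0$. Assume they hold through time $t$, in stage $u$. Steps 1–4 use only these coarse bounds, so the errors do not compound.

*Step 1: Wealths and prices.* Let $j\ge u$, and consider the hedges $A_{s,j}$ with $t\le\tau_s+1$. The one with the smallest $s$ has $d_{s,j}=D_j(t)$. If there is none, the base asset supplies $e^{-D_j(t)}$. By (a)–(c) and (11), the total supply of all other assets is smaller by a factor $O(S^2\delta)$.

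Thus $V_j\asymp e^{-D_j(t)}$ for $j>u$, and $V_u\simeq e^{-h_u}$. For $j<u$, (c) gives $V_j\ge e^{-(1-c)h_u}$. Since $V_l\ge e^{-h_l}$ always, state $u$ dominates the denominator of $\pi_j$. Therefore

$$\pi_j\simeq V_j^{-\rho}e^{-(\rho-1)h_u},\qquad\sum_{j\ne u}V_j\pi_j\le\xi:=e^{-\Omega(L^\nu)}.\tag{12}$$

*Step 2: Assets paying the floor in state $u$.* Since $\sum_le^{-h_l}\pi_l=1$, (12) gives $1-\xi\le e^{-h_u}\pi_u\le1$. Each such asset therefore satisfies

$$(1-\xi)v_i\le v_i^+\le v_i+\xi.\tag{13}$$

This applies to $A_{s,j}$ through time $\tau_s$. Its weight is thus $\simeq\delta$ through time $\tau_s+1$, which proves (a) at time $t+1$. It also sharpens Step 1 to

$$\pi_j\simeq e^{y_j(t)}\qquad(j\ge u).\tag{14}$$

*Step 3: Permanent hedges.* For $t\le\tau_j$, (14) and the monotonicity of $y_l$ in $l$ show that the weight of $B_j$ is multiplied by a factor $\simeq e^{\eta(a_j+y_j(t))}$. Its supply to state $j$ is therefore $\simeq e^{\sigma_j}$ through time $\tau_j+1$. By (11), its weight is at most $2e^{-h_j/2}$ during this period. Afterwards (13) applies. So the weight remains below $\delta$, and over all later times it can fall only by a factor $\simeq1$.

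Call a time *exceptional* if $\pi_j>e^{-a_j/2}$ for some $j$ whose stage has ended. At such a time $V_j<e^{a_j/2}$ by (12), and the supply of $B_j$ grows by a factor of at least $e^{\eta a_j/2}$. This supply starts above $e^{-h_j}\ge e^{-a_j/c}$. Hence each $j$ causes $O(1)$ exceptional times, and there are $O(S)$ in total.

The lower bound in (c) holds throughout stage $j+1$ by (8) and (11). For a stage $u'>j+1$, the completed stage $u'-1$ contains a non-exceptional time. At that time (12) gives $V_j\ge\frac12e^{-\kappa h_{u'-1}}$. The assets other than $B_j$ supply only $O(e^{-h_j})$, by (a)–(c). So $B_j$ supplies at least $\frac14e^{-\kappa h_{u'-1}}$, and it retains this supply up to a factor $\simeq1$. By (8), this gives the required bound in stage $u'$. Thus (c) holds at time $t+1$.

*Step 4: Expired temporary hedges.* Consider $A_{s,j}$ at times after $\tau_s$, and write $f=f_{s,j}$. For $l<u$, (c) and (12) give $\pi_l\le e^{(1-c)h_u}$. So for $l\le s$, the term $e^{-h_l}\pi_l$ is always at most $e^{-ch_s}$. At non-exceptional times it is at most $e^{-h_s}$.

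Through time $\tau_j$, (14) now bounds the increment of the log-weight by

$$\begin{cases}\eta f(t)+O(\log^2L)&\text{at non-exceptional times},\\ \eta\max\{f(t),-ch_s\}+O(\log^2L)&\text{at all times}.\end{cases}$$

The function $f$ is nondecreasing. By (10), its average over every initial segment of $(\tau_s,\tau_j]$ is at most $-2ch_j$. In stage $s+1$ it is constant after the first step, and it is at least $-h_s$. Hence $f\le-ch_j$ throughout that stage.

Once that stage is over, at least $\Omega(L^\nu)$ updates have been made, while exceptional times cost only $O(Sh_j)$. In both ranges, after $k$ updates counted from time $\tau_s+1$,

$$\log(v/\delta)\le-\eta ckh_j/2\qquad(1\le k\le\tau_j-\tau_s).\tag{15}$$

If $k\le\tau_{s+1}-\tau_s$, then $D_j-d_{s,j}\le\eta ch_j/4$ by (8), so (15) gives (b). For larger $k$, the right side of (15) is below $-2h_j$, which also gives (b).

After time $\tau_j$, this hedge pays only in states whose stages have ended. Its weight decreases at every non-exceptional time, since $(S+1)\delta^{-1}e^{-ch_j/2}<1$. At each exceptional time the weight grows by a factor of at most $e^{2h_j}$. By (15) with $k=\tau_j-\tau_s$, we still have $\log(v/\delta)\le-2h_j$. This proves (b) and completes the induction.

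*Conclusion.* The actual wealth in state $j$ is at most $V_j$. In stage $u$, Step 1 therefore gives $G_t\le-h_u+O(\log S)$. Equal weights on the $B_j$ give $G^\star\ge-\log(S+1)$. Hence

$$R_t\ge L^\nu-O(\log S)\qquad\text{for all }t\le\tau_S.$$

Since $L\sim\log m$ and $\tau_S\asymp L^{\nu+(1-3\nu)/\beta}$, this is the bound used in Theorem 3. ∎
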